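# Outgoing affinities determine the geometry and the direction of a directed diffusion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Directed graph; Asymmetric kernel; Function extension; Identifiability

## Abstract

In this paper, we determine how much can be learned about a directed graph model from the affinities that lead from new points to a training set. The affinity is the transition density of a diffusion with drift on a closed manifold, at one fixed diffusion time, and the training points may occupy an arbitrarily small open region. We prove that these outgoing affinities determine the whole kernel, including all the incoming affinities. We also prove that the symmetrized kernel $KK^T$, although it cancels the drift to leading order, determines the metric everywhere and determines the vector field up to a Killing field. The remaining ambiguity is described exactly, and it is absent for generic metrics. The same conclusions follow from the mere set of functions in the reproducing kernel space of $KK^T$. Finally, for generic metrics, we give a finite linear algorithm that recovers the generator at every new point, up to one global constant.

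## 1. Introduction

Kernel methods of manifold learning represent a data set by a weighted graph and read its geometry from the eigenvectors of a Markov matrix [1]. When the data set is large, the eigenvectors are computed on a training set and carried to the other points by the Nyström formula [2]. For a directed graph the affinity is asymmetric, and the model has one more unknown. Perrault-Joncas and Meilă [3] described the asymmetry by a vector field $\mathbf r$, and showed that a normalized graph operator converges to $\Delta+\mathbf r\cdot\nabla$. Continuum limits were later obtained for PageRank [4] and for Finsler kernels [5].

Mousazadeh and Cohen [6] pointed out that a new point often reveals its affinities to the training set, but not the affinities in the opposite direction. Adapting [7], they replaced the affinity matrix $K$ by $KK^T$, whose Nyström extension needs only the outgoing affinities. They proved that $\mathbf r$ cancels from the limiting generator of this symmetrized kernel, and they recovered $\mathbf r$ from a second, asymmetric operator. In [3–6] the bandwidth tends to zero and the sample covers the manifold. It is left open what is actually lost by discarding the incoming affinities and by symmetrizing.

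Exact uniqueness results exist for other kinds of data. For symmetric operators, the spectral data on an open set, or the heat kernel on that set at all times, determine the manifold [8,9]. Kurylev and Lassas [10] treated non-self-adjoint operators under a geometric control condition. A recent preprint [11] recovers a smooth metric from zero-frequency boundary measurements. Statistical work on diffusions observed at a fixed time lag [12,13] starts from the transition operator on the whole state space. None of these results applies to the data of [6], which involve a single time and only some columns of $K$. After symmetrization, even those columns are known only up to an arbitrary orthogonal transformation.

In this paper, we answer the question for diffusion kernels. Discarding the incoming affinities loses nothing (Corollary 7). Symmetrizing loses exactly an explicit finite dimensional space of Killing fields (Theorem 5). The diffusion time is fixed, the training region is arbitrarily small, and the coefficients are only assumed smooth. The proof uses propagation of smallness [14–16], a functional calculus [17] and wave packets [18]. Its new ingredient is an algebra of differential operators, defined by the symmetrized kernel alone, whose principal symbols are conserved by the geodesic flow. Section 2 gives the model, the results and an extension algorithm. Section 3 contains examples, which also show the limits of the results, and Section 4 concludes. The longer proofs are in the appendices.

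## 2. Problem formulation, identification and extension

Let $\mathcal M$ be a closed connected smooth manifold of dimension $d$. A *model* $(g,\mathbf r,X,p)$ consists of a smooth metric $g$, a smooth real vector field $\mathbf r$, a training region $X$ and a training density $p$. The region $X$ is a nonempty open set with Lipschitz boundary, and $X=\mathcal M$ is allowed. The density $p$ is measurable, lies between two positive constants on $X$, and vanishes elsewhere. The problem is to recover the model from the affinities that lead from points of $\mathcal M$ to points of $X$.

### 2.1. Directed diffusion kernel and its symmetrization

Let

$$L=\Delta+\mathbf r\cdot\nabla,\qquad e^{L}f(x)=\int_{\mathcal M}k(x,y)f(y)\,dy, \tag{1}$$

where $dy$ is the Riemannian volume. The operator $L$ is the generator of the density-normalized directed walk of [3,6], so $k$ is the continuum form of its multi-step affinity. We have set the diffusion time to one. Any other time $t$ reduces to this case on replacing $(g,\mathbf r)$ by $(g/t,t\mathbf r)$.

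The symmetrized kernel and its reproducing kernel space are

$$s(x,y)=\int_X k(x,z)k(y,z)p(z)\,dz,\qquad \mathcal H=\{e^Lf: f\in L^2(X)\}. \tag{2}$$

Thus $s$ is the limit of $KK^T/n$ when the $n$ training points are drawn from $p$. The case $X=\mathcal M$, $p=1$ is Eq. (5) of [6]. The Nyström extensions of the eigenfunctions belong to $\mathcal H$.

Since $g$ is unknown, we fix an auxiliary smooth positive measure. Norms and adjoints refer to this measure unless stated otherwise. Let $S$ be the integral operator with kernel $s$. Then

$$q(u):=\langle Su,u\rangle^{1/2}\asymp\|e^{L^*}u\|_{L^2(X)}, \tag{3}$$

where $\asymp$ means that each side is at most a constant times the other. Lemmas 2–4 below use no property of the nonnegative operator $S$ other than (3).

### 2.2. High frequency limit of the symmetrized operator

We need four lemmas. The first is an observation inequality at a single time, of the kind studied in [14–16].

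**Lemma 1.** *Let $O\subset\mathcal M$ be open and nonempty, and let $A$ be $L$ or $L^*$. There is a constant $C$, and for each $N$ a constant $C_N$, such that*

$$\|e^Au\|_{H^N(\mathcal M)}\le C_N\left(e^{C\mu}\|e^Au\|_{L^2(O)}+e^{-\mu^2/2}\|u\|\right) \tag{4}$$

*for all $u\in L^2$ and $\mu\ge1$. Moreover, a distribution $u$ with $e^Au=0$ on $O$ is zero.*

**Proof.** See Appendix A.

In particular, $S$ is compact and injective. Let $\psi_j$ be an orthonormal basis with $S\psi_j=e^{-2\nu_j}\psi_j$, and let $Q_\lambda$ be the orthogonal projection onto the span of those $\psi_j$ with $\nu_j\le\lambda$. Then

$$\|Q_\lambda u\|\le e^{\lambda}q(u),\qquad q(Q_\lambda u)\le q(u),\qquad q(u-Q_\lambda u)\le e^{-\lambda}\|u\|. \tag{5}$$

A *packet* at $(x_0,\xi)\in T^*\mathcal M$, $\xi\neq0$, is a family of functions supported in a fixed compact part of a chart and having the form

$$u_\omega(x)=\omega^{d/4}a_\omega\big(\sqrt\omega\,(x-x_0)\big)\,e^{i\omega\xi\cdot(x-x_0)},\qquad\omega\to\infty, \tag{6}$$

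where the amplitudes $a_\omega$ are bounded in the Schwartz space. This definition does not involve the metric.

**Lemma 2.** *For $\lambda\geq1$ and $N\ge0$ we have $\|Q_\lambda u\|_{H^N}\le C_N\lambda^{N/2}\|u\|$. If $u_\omega$ is a packet at $(x_0,\xi)$ and $0<E'<|\xi|_g^2<E''$, then for every $N$*

$$\|Q_{E'\omega^2}u_\omega\|+\|u_\omega-Q_{E''\omega^2}u_\omega\|=O(\omega^{-N}). \tag{7}$$

*The estimate is uniform over compact sets of such $(x_0,\xi)$ and bounded sets of amplitudes.*

**Proof.** See Appendix A.

Lemma 2 already gives a formula for the metric. For a packet of unit norm, the distribution of $\nu_j/\omega^2$ under the weights $|\langle u_\omega,\psi_j\rangle|^2$ concentrates at $|\xi|_g^2$. This holds however far $x_0$ is from the training region. The vector field is invisible in this limit, and we reach it through the following notion.

A differential operator $R$ with smooth real coefficients is *tame* if there is an integer $\ell$ with the following property. For all $\Lambda,\eta>0$ there is $\omega_0$ such that

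$$q(Ru)\le e^{\eta\omega}\left(q(u)+e^{-\Lambda\omega^2}\|u\|_{H^\ell}\right) \tag{8}$$

for all $\omega\ge\omega_0$ and all smooth $u$.

**Lemma 3.** *The tame operators form an algebra. An operator $R$ is tame if there is a differential operator $R'$, with smooth coefficients on $\mathcal M$, such that $e^{L^*}Ru=R'e^{L^*}u$ on $X$ for all smooth $u$. In particular, $L^*$ is tame.*

**Proof.** Constant factors can be absorbed in $e^{\eta\omega}$, so linear combinations of tame operators are tame. For a product, apply (8) twice with $\eta/3$ in place of $\eta$, and increase $\ell$.

Now let $R'$ have order at most $m$, where $m\ge1$, and put $f=e^{L^*}u$. By (3) and Sobolev interpolation on $X$,

$$q(Ru)\le C\|f\|_{H^m(X)}\le C_N\left(h^{-m}\|f\|_{L^2(X)}+h^{N-m}\|f\|_{H^N(\mathcal M)}\right)$$

for $N>m$ and $0<h\le1$. Take $h=e^{-\eta\omega/(2m)}$, and use (4) with $O=X$ and $\mu=\sqrt{2\Lambda}\,\omega$. The constant $C$ in (4) does not depend on $N$, so we may fix $N$ such that $h^{N-m}e^{C\mu}\le1$. This gives (8) with $\ell=0$. □

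**Lemma 4.** *The principal symbol of a tame operator of order $m\ge1$ is constant along the geodesic flow of $g$. In particular, the first order part of a tame operator of order one is a Killing field.*

**Proof.** See Appendix B.

### 2.3. Identification of the manifold, the training density and the vector field

We identify vector fields with first order operators and write $\operatorname{ad}w=[\mathbf r,w]$. Define

$$\mathfrak k(g,\mathbf r)=\{w:\ \operatorname{ad}^jw\text{ is a Killing field of }g\text{ for every }j\ge0\}. \tag{9}$$

This space is invariant under $\operatorname{ad}$ and has dimension at most $d(d+1)/2$. For $w\in\mathfrak k(g,\mathbf r)$, all the fields $w_\tau=e^{-\tau\operatorname{ad}}w$ are Killing. Hence there is an isometry $\phi_w$ such that the solution of

$$\partial_\tau F=w_\tau\cdot\nabla F,\qquad F(0)=f, \tag{10}$$

satisfies $F(1)=f\circ\phi_w$ for every $f$. We can now state the main result.

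**Theorem 5.** *Let $(g_i,\mathbf r_i,X_i,p_i)$, $i=1,2$, be models on $\mathcal M$, and put $w=\mathbf r_2-\mathbf r_1$.*

*(a) $\mathcal H_1=\mathcal H_2$ as sets if and only if $g_1=g_2$, $w\in\mathfrak k(g_1,\mathbf r_1)$, and $X_2=\phi_w(X_1)$ up to a null set.*

*(b) $s_1=s_2$ if and only if $g_1=g_2$, $w\in\mathfrak k(g_1,\mathbf r_1)$, and $p_2\circ\phi_w=p_1$ almost everywhere.*

*In both cases*

$$k_2(x,\phi_w(y))=k_1(x,y),\qquad x,y\in\mathcal M. \tag{11}$$

**Proof.** See Appendix C.

For $d\ge2$ a generic metric has no nonzero Killing field [19]. For such a metric, the single symmetric kernel $s$ determines $g$, $\mathbf r$, $X$ and $p$.

Theorem 5 is stated on a common manifold and for the whole kernel $s$. The next result shows that the manifold need not be known, and that the values of $s$ used by the Nyström formula are enough.

**Proposition 6.** *Let $y_1,y_2,\dots$ be distinct points, dense in a nonempty open set $O$, and put $Y_n=(y_1,\dots,y_n)$. Then*

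$$s(x,x')=\lim_{n\to\infty}s(x,Y_n)\,s(Y_n,Y_n)^{-1}s(Y_n,x'),\qquad x,x'\in\mathcal M. \tag{12}$$

*Moreover, let two models be given on manifolds $\mathcal M_1$ and $\mathcal M_2$. Any bijection between dense subsets that carries $s_1$ to $s_2$ extends to a diffeomorphism that carries $s_1$ to $s_2$.*

**Proof.** Put $\Psi(x)=\sqrt p\,k(x,\cdot)\in L^2(X)$, so that $s(x,x')=\langle\Psi(x),\Psi(x')\rangle$. Apply Lemma 1 to $L^*$ and to distributions with finite support. It shows that the values of $\Psi$ at distinct points are linearly independent, and that $d\Psi$ is injective. Thus $\Psi$ is a smooth embedding.

If $f\in L^2(X)$ is orthogonal to every $\Psi(y_j)$, then $e^L(\sqrt p\,f)=0$ on $O$, and so $f=0$. The orthogonal projections onto the spans of $\Psi(y_1),\dots,\Psi(y_n)$ therefore converge strongly to the identity. This proves (12).

The distance $\|\Psi(x)-\Psi(x')\|$ is computed from $s$ and induces the topology of $\mathcal M$. Hence the bijection extends to a homeomorphism that preserves $s$. By the preceding two paragraphs, the differentials of the functions $s(\cdot,y)$ span every cotangent space. These functions supply charts on both manifolds, so the homeomorphism and its inverse are smooth. □

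### 2.4. Extension to new points

We now turn to the missing incoming affinities. Here there is no exceptional case.

**Corollary 7.** *Suppose that two models satisfy $k_1(\bar x,y)=k_2(\bar x,y)$ for all $\bar x\in\mathcal M$ and all $y$ in a nonempty open set. Then $g_1=g_2$ and $k_1=k_2$ on $\mathcal M\times\mathcal M$.*

**Proof.** Use a coordinate ball $X$ in that open set as the training region of both models. Then $\mathcal H_1=\mathcal H_2$, so Theorem 5 applies. For $y\in X$, Eq. (11) gives $k_2(\cdot,\phi_w(y))=k_2(\cdot,y)$, and Lemma 1 gives $\phi_w(y)=y$. An isometry of a connected manifold that fixes an open set pointwise is the identity. The claim now follows from (11). □

For generic metrics, the extension can be carried out by linear algebra at finitely many points. Suppose that

> (G) the only first integrals of the geodesic flow that are homogeneous polynomials of degree one or two in $\xi$ are the constant multiples of $|\xi|_g^2$.

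This holds for a generic metric when $d\ge2$ [19].

Let $x_1,x_2,\dots$ be dense in $\mathcal M$, and let $y_1,y_2,\dots$ be dense in $X$. Let $A_i$ denote an unknown real linear combination of derivatives of orders one and two at $x_i$. Let $B_j$ denote an unknown real linear combination of derivatives of orders zero, one and two at $y_j$. We consider the homogeneous linear system

$$A_i[k(\cdot,y_j)]=B_j[k(x_i,\cdot)],\qquad 1\le i,j\le n. \tag{13}$$

It expresses the fact that a generator commutes with its semigroup, which was used for estimation in [12]. In the next theorem and its proof, adjoints refer to the Riemannian volume.

**Theorem 8.** *Assume (G). For all sufficiently large $n$, the solutions of (13) are exactly*

$$A_if=c\,(Lf)(x_i),\qquad B_jf=c\,(L^*f)(y_j),\qquad c\in\mathbb R. \tag{14}$$

*Given such a solution and any $\bar x\in\mathcal M$, the functional $\bar Af=c\,(Lf)(\bar x)$ is the only combination of derivatives of orders one and two at $\bar x$ that satisfies*

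$$\bar A[k(\cdot,y_j)]=B_j[k(\bar x,\cdot)],\qquad 1\le j\le n. \tag{15}$$

**Proof.** Since $L_xk=L^*_yk$, the stated functionals solve (13) and (15).

By Lemma 1, the 2-jets of the functions $k(\cdot,y_j)$ span the space of 2-jets at every point of $\mathcal M$. The same is true of the functions $k(x_i,\cdot)$. By compactness there is $n_0$ such that the indices $i,j\le n_0$ suffice at every point. This proves uniqueness in (15) for $n\geq n_0$.

It also shows that a solution of (13) is determined by its components with $i,j\le n_0$. As $n$ grows, these components range over a decreasing sequence of finite dimensional spaces, which must become constant. Hence, for large $n$, every solution extends to a solution for all $i$ and $j$.

Take such an infinite solution. At each $x\in\mathcal M$, solve (15) with $\bar x=x$ and $j\le n_0$ by least squares. The system has full column rank, so this defines a smooth operator $T$ of order at most two. It has no zero order term, and it agrees with $A_i$ at $x_i$ for every $i$. In the same way we obtain a smooth operator $T'$ on $\mathcal M$ that agrees with $B_j$ at $y_j$.

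By density, $T_xk=T'_yk$ on $\mathcal M\times X$. This means that $e^{L^*}T^*u=T'e^{L^*}u$ on $X$, so $T^*$ is tame by Lemma 3. By Lemma 4 and (G), the second order part of $T$ equals that of $cL$ for some constant $c$. Then $T-cL$ is a vector field with tame adjoint, and it vanishes by Lemma 4 and (G). Finally, $T'=cL^*$ on $X$, because the jets of the functions $k(x_i,\cdot)$ span. □

The procedure is summarized in Table 1. The matrix of (13) has a one dimensional null space, and the least singular value in (15) is bounded below on $\mathcal M$. Hence small errors of size $\delta$ in the input produce errors $O(\delta)$ in the output, uniformly in $\bar x$. The implied constant depends on the model and on the chosen points.

**Table 1.** Extension of the generator to a new point.

| Step | Operation |
|---|---|
| Input | The outgoing affinity $k$, with its first and second derivatives in each variable, at the pairs $(x_i,y_j)$ and $(\bar x,y_j)$, in any local coordinates. |
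| 1 | Compute a unit right singular vector $(A_i,B_j)$ for the least singular value of (13). |
| 2 | Choose its sign so that the second order part of $A_1$ is positive definite. |
| 3 | Solve (15) for $\bar A$ by least squares. |
| Output | The coefficients of $c(\Delta+\mathbf r\cdot\nabla)$ at $\bar x$. The constant $c>0$ does not depend on $\bar x$, and Lemma 2 determines it. |

## 3. Examples

In this section we examine the hypotheses on examples that can be worked out exactly.

First, let $\mathbf r=0$ on a round sphere, with $X=\mathcal M$ and $p=1$. Then $\mathfrak k(g,\mathbf r)$ consists of all infinitesimal rotations. Adding any of them to $\mathbf r$ leaves $s$ unchanged, so the ambiguity in Theorem 5 does occur.

Second, a symmetric manifold need not cause any ambiguity. On a closed curve with arc length $x$, let $\mathbf r=r(x)\partial_x$. Then $[\mathbf r,\partial_x]=-r'\partial_x$, which by periodicity is a Killing field only if $r$ is constant. Thus $s$ determines every nonconstant field, including its sign. The field in the first experiment of [6] is of this type. On the standard flat torus, the same computation gives $\mathfrak k=\mathbb R\partial_1$ for $\mathbf r=\sin x_2\,\partial_1$, and $\mathfrak k=0$ for $\mathbf r=\sin x_2\,\partial_1+\sin x_1\,\partial_2$.

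Third, the new points cannot in general be confined to a small region as well. On $\mathbb R/2\pi\mathbb Z$, let $O$ be a short arc around $0$, and let $X=O+\pi$. Choose a smooth $r\not\equiv0$ that vanishes on $O\cup X$ and satisfies

$$r(x+\pi)=-r(x),\qquad \int_0^\pi r=0.$$

Let $k^\pm$ be the kernels of $L^\pm=\partial^2\pm r\partial$. We claim that $k^+=k^-$ on $O\times X$.

The function $a(x)=\exp\int_0^xr$ is periodic and equals one on $O\cup X$. We have the Darboux relations $a^{\pm1}\partial L^\pm=L^\mp a^{\pm1}\partial$. They give $\partial_xk^\pm=-\partial_yk^\mp$ on $O\times X$. Therefore

$$\delta(x,y)=k^+(x,y+\pi)-k^-(x,y+\pi),\qquad x,y\in O,$$

depends only on $x+y$. On the other hand, $k^+$ is symmetric where $a=1$, and rotation by $\pi$ exchanges $L^+$ and $L^-$. Hence $k^-(x,y+\pi)=k^+(y,x+\pi)$, so $\delta$ is antisymmetric. It follows that $\delta=0$.

The two models thus have the same $s$ on $O\times O$, although $2r\partial$ is not a Killing field. Products give examples in every dimension. Related failures of uniqueness for boundary data on disjoint sets appear in [20].

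## 4. Conclusion

For directed diffusion kernels, we have found exactly what the one-sided construction of [6] retains. At one fixed diffusion time, the affinities leading into any open training region determine all the other affinities. Their symmetrization determines the metric, and it determines the vector field and the training density up to the space (9). For generic metrics, the generator extends to new points through finite linear systems. We have not bounded the number of points or the condition numbers in Theorem 8. The results also do not cover a one-step kernel with an arbitrary profile at a fixed bandwidth.

## Appendix A. Proofs of Lemmas 1 and 2

We treat $A=L^*$; the case $A=L$ of Lemma 1 is identical. Put $P=c-L^*$ with a large constant $c$. Integration by parts shows that the numerical ranges and the spectra of $P$ and $P^*$ lie in a convex set

$$\Omega=\{z:\ \operatorname{Re}z\ge1,\ |\operatorname{Im}z|^2\le C\operatorname{Re}z\}.$$

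We use Crouzeix's theorem [17] in the following form. The usual functional calculus of $P$ extends multiplicatively to the bounded continuous functions $h$ on $\Omega$ that are holomorphic in its interior, and

$$\|h(P)\|\le12\sup_\Omega|h|. \tag{16}$$

The same holds for $P^*$.

On $\Omega$ the imaginary part of $\sqrt z$ is bounded. Write $\beta=\operatorname{Re}\sqrt z$, so that $\operatorname{Re}z=\beta^2+O(1)$. Fix $\kappa>0$ with $\kappa|\operatorname{Im}\sqrt z|\le\pi/3$ on $\Omega$. We define a high-pass filter and a low-pass filter by

$$F_\mu(z)=\exp\left(-e^{\kappa(\mu-\sqrt z)}\right),\qquad G_\mu(z)=\exp\left(-e^{\kappa(\sqrt z-\mu)}\right).$$

They satisfy

$$\begin{aligned}|F_\mu|&\le\exp\left(-\tfrac12e^{\kappa(\mu-\beta)}\right),& |1-F_\mu|&\le\min\left(2,e^{\kappa(\mu-\beta)}\right),\\ |G_\mu|&\le\exp\left(-\tfrac12e^{\kappa(\beta-\mu)}\right),& |1-G_\mu|&\le\min\left(2,e^{\kappa(\beta-\mu)}\right).\end{aligned} \tag{17}$$

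Split $\Omega$ at $\beta=\mu-\sqrt\mu$ for $F_\mu$, and at $\beta=\mu+\sqrt\mu$ for $G_\mu$. For fixed $N$ and $\mu\to\infty$, this gives

$$\sup_\Omega|z^Ne^{\kappa\sqrt z-z}F_\mu|\le e^{-(1-o(1))\mu^2},\qquad \sup_\Omega|e^zG_\mu|\le e^{(1+o(1))\mu^2}. \tag{18}$$

**Proof of Lemma 1.** Let $f=e^{-P}u$ and $Z=\|e^{\kappa\sqrt P-P}u\|$. We write $1=(1-F_\mu)+F_\mu$ and use (16)–(18) to get

$$Z\le C\left(e^{\kappa\mu}\|f\|+e^{-\mu^2/2}\|u\|\right). \tag{19}$$

The function $W(\tau,\cdot)=P^{-1/2}\sinh(\tau\sqrt P)e^{-P}u$ is smooth and solves the elliptic equation $\partial_\tau^2W=PW$. It satisfies $W(0)=0$ and $\partial_\tau W(0)=f$, and $\|W(\tau)\|\le CZ$ for $|\tau|\le\kappa$.

We apply the Hölder stability estimate for the elliptic Cauchy problem, followed by interior propagation of smallness [14]. Both allow lower order terms; see also [15]. They state that, for some $\gamma\in(0,1)$, every solution with $W(0)=0$ satisfies

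$$\|W\|_{L^2((-\kappa/2,\kappa/2)\times\mathcal M)}\le C\|\partial_\tau W(0)\|_{L^2(O)}^{\gamma}\|W\|_{L^2((-\kappa,\kappa)\times\mathcal M)}^{1-\gamma}.$$

By interior regularity, the left-hand side controls $\|f\|$. Hence $\|f\|\le C\|f\|_{L^2(O)}^\gamma Z^{1-\gamma}$. Substituting into (19) and using Young's inequality, we obtain

$$Z\le C\left(e^{\kappa\mu/\gamma}\|f\|_{L^2(O)}+e^{-\mu^2/2}\|u\|\right).$$

Since $\|f\|_{H^N}\le C_NZ$ by (16) and elliptic regularity, (4) follows.

Now let $u$ be a distribution with $e^Au=0$ on $O$. Apply (4) to the operator $A/2$ and the function $e^{A/2}u$, and let $\mu\to\infty$. This gives $e^Au=0$, so $e^{tA}u=0$ for $t\ge1$. By analyticity in $t$, the same holds for all $t>0$. Letting $t\to0$ gives $u=0$. □

**Proof of Lemma 2.** Fix $\theta>1$. We claim that, for some $c_0>0$, each fixed $N$ and all large $\lambda$,

$$\|Q_\lambda F_\mu(P)P^N\|\le e^{-c_0\lambda}\quad\text{if }\mu^2=\theta\lambda, \tag{20}$$

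$$\|G_\mu(P)(I-Q_\lambda)\|\le e^{-c_0\lambda}\quad\text{if }\mu^2=\lambda/\theta. \tag{21}$$

Indeed, (3) and (5) give $\|Q_\lambda v\|\le Ce^\lambda\|e^{-P}v\|$, so (20) follows from the first bound in (18). Next let $v=(I-Q_\lambda)u$, so that $q(v)\le e^{-\lambda}\|u\|$. Lemma 1 with parameter $\sqrt{2\lambda}$ gives

$$\|e^{-P}v\|\le Ce^{-\lambda+C\sqrt\lambda}\|u\|.$$

Then (21) follows from the second bound in (18).

By (17), $\|(1-F_\mu)(P)P^N\|\le C_N\mu^{2N}$. Together with (20), this gives $\|Q_\lambda P^N\|\le C_N\lambda^N$. Taking adjoints, we get $\|(P^*)^NQ_\lambda\|\le C_N\lambda^N$. Elliptic regularity and interpolation prove the first assertion.

Let $u_\omega$ be a packet and put $E=|\xi|_g^2$. Taylor expansion of the coefficients at $x_0$ shows that $\omega^{-3/2}(P-E\omega^2)$ maps packets at $(x_0,\xi)$ to packets at $(x_0,\xi)$. Hence, with $z_0=E\omega^2+i\omega^{3/2}$,

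$$\|(P-z_0)^Nu_\omega\|\le C_N\omega^{3N/2}.$$

For large $\omega$, the distance from $z_0$ to $\Omega$ exceeds one. Suppose that $h_\omega$ is a function as in (16) with $|h_\omega|\le2$, and that $h_\omega$ is exponentially small in $\omega$ where $|z-E\omega^2|\le\delta\omega^2$, for a fixed $\delta>0$. Then $\sup_\Omega|h_\omega(z)(z-z_0)^{-N}|\le C_N\omega^{-2N}$, and therefore

$$\|h_\omega(P)u_\omega\|\le C_N\omega^{-N/2}\quad\text{for every }N. \tag{22}$$

The same holds with $P^*$ in place of $P$.

Choose $\theta$ such that $\theta E'<E<E''/\theta$. For $\mu^2=\theta E'\omega^2$, the bounds (17) allow $h_\omega=1-F_\mu$ in (22). Together with (20), this bounds the first term in (7). For $\mu^2=E''\omega^2/\theta$, we take $h_\omega=1-G_\mu$ and the operator $P^*$. Since $G_\mu(P)^*=G_\mu(P^*)$, the adjoint of (21) then bounds the second term. All constants have the stated uniformity. □

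## Appendix B. Proof of Lemma 4

We show that the Hamiltonian flow of a tame operator cannot lower the frequency of a packet. In a chart, write

$$R=\sum_{|\alpha|\le m}c_\alpha\partial^\alpha,\qquad \rho(x,\xi)=\sum_{|\alpha|=m}c_\alpha(x)\xi^\alpha,\qquad D=-i\omega\,(i\omega)^{-m}R.$$

Fix $(x_0,\xi_0)$ with $\xi_0\ne0$, and let $(x_\tau,\xi_\tau)$ solve $\dot x=\rho_\xi$, $\dot\xi=-\rho_x$. Choose $\tau_0\le1$ such that, for $|\tau|\le\tau_0$, the curve stays in the chart and $\xi_\tau\neq0$. Put $E(\tau)=|\xi_\tau|_g^2$.

The standard wave packet construction [18] gives packets $u^\tau$ at $(x_\tau,\xi_\tau)$, uniformly for $|\tau|\le\tau_0$, such that

$$\|u^\tau\|\asymp1,\qquad \|\partial_\tau u^\tau-Du^\tau\|=O(\omega^{-1/2}). \tag{23}$$

We recall the construction. In (6), take the amplitude $e^{i\omega\vartheta(\tau)}a^\tau$, and multiply by a fixed cutoff that equals one near the curve $x_\tau$. Expand $D$ about $(x_\tau,\xi_\tau)$. The terms of order $\omega$ cancel if $\dot\vartheta=\xi\cdot\dot x-\rho$. The terms of order $\omega^{1/2}$ cancel by Hamilton's equations. The terms of order one give a Schrödinger equation for $a^\tau$ with a real quadratic Hamiltonian and a complex scalar term, and this equation has a nonzero Gaussian solution.

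Fix $\Lambda>\max E(\tau)$, and put

$$Q=Q_{\Lambda\omega^2},\qquad \tilde D=QDQ.$$

The operator $R-(-1)^mR^*$ has order at most $m-1$. The first assertion of Lemma 2 therefore gives

$$\|DQ\|+\|QD\|\le C_0\omega,\qquad \|\tilde D+\tilde D^*\|\le C_0. \tag{24}$$

In particular, $\|e^{\tau\tilde D}\|\le C$ for $|\tau|\le1$. By (7), (23) and (24),

$$\partial_\tau(Qu^\tau)-\tilde DQu^\tau=QD(I-Q)u^\tau+O(\omega^{-1/2})=o(1).$$

Duhamel's formula and (7) then give $e^{\tau\tilde D}Qu^0=u^\tau+o(1)$ in $L^2$.

Let $0<E'<E(0)$ and put $v=(Q-Q_{E'\omega^2})u^0$. By (7) and (5),

$$v=Qu^0+o(1),\qquad q(v)\le Ce^{-E'\omega^2}.$$

Let $J=\lceil6C_0\omega\rceil$, so that $J\le C_1\omega$, and define

$$v^\tau=\sum_{j=0}^J\frac{\tau^j}{j!}\tilde D^jv .$$

Since $\sum_{j>J}(C_0\omega)^j/j!\le\sum_{j>J}(e/6)^j\to0$, we have

$$v^\tau=u^\tau+o(1). \tag{25}$$

We now use tameness. For $f$ in the range of $Q$, Lemma 2 and (5) give $\|f\|_{H^\ell}\le C\omega^\ell e^{\Lambda\omega^2}q(f)$. Fix $\eta>0$ and apply (8) with $2\Lambda$ in place of $\Lambda$. For large $\omega$ we get

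$$q(\tilde Df)\le q(Rf)\le2e^{\eta\omega}q(f).$$

The range of $Q$ is invariant under $\tilde D$, so this bound can be iterated. It gives

$$q(v^\tau)\le e^2e^{\eta\omega J}q(v)\le Ce^{-(E'-C_1\eta)\omega^2}. \tag{26}$$

The constant $C_1$ does not depend on $\eta$.

Suppose that $E(\tau)<E''<E'-C_1\eta$ for some $E''$. By (5) and (26), $\|Q_{E''\omega^2}v^\tau\|\to0$. By (25) and (7), however, $Q_{E''\omega^2}v^\tau=u^\tau+o(1)$. This contradicts $\|u^\tau\|\asymp1$, and hence $E(\tau)\ge E'-C_1\eta$.

Letting $\eta\to0$ and $E'\to E(0)$, we obtain $E(\tau)\ge E(0)$ for both signs of $\tau$. Thus $\dot E(0)=0$. This says that the Poisson bracket of $\rho$ and $|\xi|_g^2$ vanishes at the arbitrary point $(x_0,\xi_0)$, so $\rho$ is conserved by the geodesic flow. For $m=1$, this is the Killing equation. □

## Appendix C. Proof of Theorem 5

Suppose that $\mathcal H_1=\mathcal H_2$. This holds in particular if $s_1=s_2$. The bounded operators $e^{L_i}\mathbf 1_{X_i}$, $i=1,2$, then have the same range. Douglas's lemma [21] states that $\operatorname{ran}T_1\subset\operatorname{ran}T_2$ implies $\|T_1^*u\|\le C\|T_2^*u\|$. Hence

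$$\|e^{L_1^*}u\|_{L^2(X_1)}\asymp\|e^{L_2^*}u\|_{L^2(X_2)}.$$

The single operator $S=S_1$ therefore satisfies (3) for both models. Lemmas 2–4 apply to both of them, with the same $q$ and the same projections $Q_\lambda$.

Apply (7) to a packet of unit norm at $(x_0,\xi)$. If $|\xi|_{g_1}^2<E<|\xi|_{g_2}^2$, then $\|Q_{E\omega^2}u_\omega\|$ tends both to one and to zero, which is impossible. The opposite inequality is excluded in the same way. Hence $g_1=g_2$, and $L_2-L_1=w$.

By Lemma 3, both $L_1^*$ and $L_2^*$ are tame. So $w^*$ is tame, and $w$ is a Killing field by Lemma 4. Suppose, inductively, that $w^{(j)}=\operatorname{ad}^jw$ is a Killing field with tame adjoint, where $\operatorname{ad}=[\mathbf r_1,\cdot\,]$. Killing fields commute with $\Delta$, so

$$w^{(j+1)}=[\mathbf r_1,w^{(j)}]=[L_1,w^{(j)}].$$

The adjoint of this vector field is tame by Lemma 3, so the field is Killing by Lemma 4. We conclude that $w\in\mathfrak k(g_1,\mathbf r_1)$.

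It remains to compare two models with $g_1=g_2$ and $w\in\mathfrak k(g_1,\mathbf r_1)$. We have $\dot w_\sigma=-[L_1,w_\sigma]$. Thus, on smooth functions, $e^{\sigma L_1}w_\sigma e^{(\tau-\sigma)L_1}$ is constant for $0\le\sigma\le\tau$, and

$$w\,e^{\tau L_1}=e^{\tau L_1}w_\tau.$$

If $F$ solves (10), it follows that

$$\partial_\tau\big(e^{\tau L_1}F(\tau)\big)=(L_1+w)\,e^{\tau L_1}F(\tau).$$

Uniqueness for the heat equation gives $e^{L_2}f=e^{L_1}(f\circ\phi_w)$. Since $\phi_w$ preserves volume, this is (11). Consequently,

$$\mathcal H_2=e^{L_1}L^2\big(\phi_w^{-1}(X_2)\big),\qquad s_2(x,y)=\int_{\mathcal M}k_1(x,z)k_1(y,z)\,p_2(\phi_w(z))\,dz.$$

By Lemma 1, $e^{L_1}$ is injective, and so its adjoint has dense range. Hence $\mathcal H_2=\mathcal H_1$ exactly when $\phi_w^{-1}(X_2)=X_1$ up to a null set, and $s_2=s_1$ exactly when $p_2\circ\phi_w=p_1$ almost everywhere. This proves both directions of (a) and (b). □
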